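# Splitting without Perspective: How Close Separable Formulations Can Get to the Convex Hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $P$-split formulations of Kronqvist, Misener and Tsay model a convex separable disjunction with linear constraints and univariate convex functions. They avoid perspective functions, but in general they miss the convex hull. This work asks how close any formulation built from such constraints can get, when size is the number of constraints and the univariate functions are arbitrary.

We consider a fixed number of disjuncts $g_l(x)\le r$ whose $n$ univariate terms have second derivatives in $[1,\kappa]$ and minimizers in $[-1,1]$. We construct formulations of size $O(n\sqrt\kappa\log^{3/2}(\kappa/\varepsilon))$ with error $\varepsilon$ per variable on $[-1,1]^n$, relative to the hull formed without variable bounds. Linear formulations can need size $\varepsilon^{-1/4}$, up to logarithms.

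For $\kappa\ge2$ and sufficiently small $\varepsilon$, the factor $n\sqrt\kappa$ is optimal up to $\log^2(n\kappa)$, and two quadratics already require size $\Omega(n\log(1/\varepsilon)/\log\log(1/\varepsilon))$. If one disjunct fixes $x$, or the bounds are moved inside the disjuncts, then separable formulations can also need size $\varepsilon^{-1/4}$, up to logarithms.

## 1 Introduction

For nonlinear disjunctions, the big-M and convex hull formulations differ in the type of their constraints as well as in size and strength. Big-M preserves additive separability. The extended convex hull formulation [2,4] replaces each term $h(x)$ by its perspective $\lambda h(x/\lambda)$, which couples two variables. The $P$-split formulations [9,10] strengthen big-M and stay separable. For nonlinear constraints, however, even the finest split need not give the hull, as an example in [9] shows. This leaves open whether the gap comes from that particular construction or from separability itself.

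This paper answers the question for disjunctions with a common right-hand side variable, which is the form of the clustering disjunctions in [9]. The answer depends on the curvature that the disjuncts share. If all terms have curvature between $1$ and $\kappa$, separable formulations approach the hull at a size polylogarithmic in the accuracy (Theorem 1). The price is a factor $\sqrt\kappa$, and at high accuracy no separable formulation avoids it by more than logarithms (Corollary 1). For on/off constraints the worst-case size is at least a power of $1/\varepsilon$ (Corollary 2). A size of $O(n)$, as in a two-term $P$-split, leaves a constant error per variable even for quadratics (Theorem 3).

Several earlier approaches avoid the perspective by linearizing it. Perspective cuts [6] use on the order of $\varepsilon^{-1/2}$ inequalities per term. Shitov's extended formulations of size $O(N^{2/3})$ for $N$-gons [15] reduce this to $\varepsilon^{-1/3}$. Ben-Tal and Nemirovski [3] approximate the $n$-dimensional second-order cone with $\Theta(n\log(1/\varepsilon))$ linear inequalities, which handles quadratic terms. Lee, Skipper and Speakman [12] measure the volume lost by particular relaxations without perspectives. Vielma [16] removes variable copies while keeping gauge functions. Our construction covers arbitrary terms with bounded curvature ratio, and our lower bounds allow arbitrary auxiliary univariate functions.

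We borrow four ideas:

- Formulations are obtained from slack factorizations, following [17,7].
- The dyadic low-rank decomposition is that of hierarchical matrices [8].
- Reusing variables on distant arcs of a curve appears in [15,11].
- Theorem 2 extends the counting method of [14,5,1] to constraints with infinitely many parameters.

Section 2 presents the construction, followed by the lower bounds and an example. Section 3 compares the resulting sizes.

### 1.1 Background

We study the disjunction

$$
\bigvee_{l=1}^k\Big[\,g_l(x):=\sum_{i=1}^n h_{il}(x_i)\le r\,\Big],\qquad x\in\mathcal X:=[-1,1]^n. \tag{1}
$$

**Assumption 1.** Each $h_{il}:\mathbb R\to\mathbb R$ is twice continuously differentiable, satisfies $1\le h_{il}''\le\kappa$, and has its minimizer in $[-1,1]$.

Let $\Delta$ be the simplex with vertices $e_1,\dots,e_k$, and let $g^*$ denote the convex conjugate of $g$. The closed convex hull of the sets $\{(x,r,e_l):x\in\mathbb R^n,\ g_l(x)\le r\}$ is described by $\lambda\in\Delta$ and

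$$
r\ge\Phi(x,\lambda):=\sup_{u\in\mathbb R^n}\Big(u\cdot x-\sum_l\lambda_l\,g_l^*(u)\Big).
$$

This hull is formed before $x\in\mathcal X$ is imposed. Corollary 2 shows that the order matters.

**Definition 1.** A *planar constraint* has the form $A(z)\in C$, where $A$ is an affine map into $\mathbb R^2$ and $C$ is closed and convex. A *separable formulation of size $m$* consists of $m$ planar constraints and any number of linear equations, in $(x,r,\lambda)$ and any number of auxiliary variables. Its *relaxation* $R$ is the projection of its feasible set onto $(x,r,\lambda)$. The formulation is *$\varepsilon$-accurate* if

1. $R$ contains $(x,r,e_l)$ whenever $x\in\mathcal X$ and $g_l(x)\le r$, and
2. every point of $R$ has $x\in\mathcal X$, $\lambda\in\Delta$ and $r\ge\Phi(x,\lambda)-\varepsilon n$.

Linear inequalities are planar constraints. So is $f(a(z))\le b(z)$ for affine $a,b$ and any univariate closed convex $f$. A $P$-split formulation of (1) is therefore separable, of size $O(nk+Pk^2)$. Adding the big-M constraints, of size $O(nk)$, makes an $\varepsilon$-accurate formulation exact for binary $\lambda$.

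For an $\varepsilon$-accurate formulation, the affine functions

$$
\ell_u(x,r,\lambda):=\frac1n\Big(r-u\cdot x+\sum_l\lambda_l\,g_l^*(u)\Big)+\varepsilon \tag{2}
$$

are nonnegative on $R$.

Throughout, $0<\varepsilon\le1/2$, all implied constants are absolute, and $\varepsilon_0>0$ is a small absolute constant. We write $B$ for the Euclidean unit ball and

$$D_f(a,b):=f(a)-f(b)-f'(b)(a-b).$$

We use John's theorem in the following form: every $d$-dimensional convex body has an affine image between $B$ and $dB$.

## 2 Separable formulations close to the convex hull

Let Assumption 1 hold. Since $\Phi$ is a sum over the coordinates, we fix one coordinate and drop the index $i$. The conjugates $H_l:=h_l^*$ satisfy $1/\kappa\le H_l''\le1$ and $|H_l'(0)|\le1$.

Put $U:=[-2\kappa,2\kappa]$. For $x\in[-1,1]$, the slope $v=h_l'(x)$ lies in $U$, and

$$
h_l(x)-ux+H_l(u)=D_{H_l}(u,v). \tag{3}
$$

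We will split this slack into terms of the following kind.

**Definition 2.** A function of $u\in U$ and a second argument $\omega$ is a *planar term* if it is nonnegative and equals $\alpha(u)+\beta(u)\cdot y(\omega)$ for some $\alpha(u)\in\mathbb R$ and $\beta(u),y(\omega)\in\mathbb R^2$.

A nonnegative product $a(u)b(\omega)$ is a planar term. So is $D_f(w(\omega),u)$ for differentiable convex $f$, with $y=(w,f(w))$. Multiplying a planar term by any $\mu(u)\ge0$ gives a planar term.

**Lemma 1.** *Suppose $D_{H_l}(u,v)+\varepsilon$ is a sum of $m$ planar terms, with $\omega=(v,l)\in U\times\{1,\dots,k\}$. Then some system of $m$ planar constraints and linear equations admits every $(x,h_l(x),e_l)$ with $x\in[-1,1]$, and implies $r\ge ux-\sum_l\lambda_lH_l(u)-\varepsilon$ for all $u\in U$.*

*Proof.* Let the terms be $\alpha_j(u)+\beta_j(u)\cdot y_j(\omega)$. Restrict a new variable $y_j\in\mathbb R^2$ to the closed convex hull of the points $y_j(\omega)$, and impose

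$$
r-ux+\sum_l\lambda_lH_l(u)+\varepsilon=\sum_{j=1}^m\big(\alpha_j(u)+\beta_j(u)\cdot y_j\big)\qquad\forall u\in U.
$$

These equations define an affine space, so finitely many of them suffice. Their right-hand sides are nonnegative. By (3), the required points are feasible with $y_j=y_j(h_l'(x),l)$. ∎

The next lemma is the main step. By splitting a parabola into convex functions with flat pieces, we can absorb any low-rank error that vanishes near the diagonal, whatever its sign.

**Lemma 2.** *Let $E(u,v)=a(u)\cdot b(v)$ on $U\times U$, where $a(u),b(v)\in\mathbb R^\rho$ and $\|b(v)\|\le1$. Suppose $E(u,v)=0$ whenever $|u-v|\le\delta$. Then, with $\omega=(v,t)\in U\times\{0,1\}$,*

$$
t\,E(u,v)+192\rho^2\,\|a(u)\|\,\frac{(u-v)^2}{\delta^2}
$$

*is a sum of at most $12\rho^2+1$ planar terms.*

*Proof.* Rescale $u$ and $v$ so that $\delta=2$. Split $b$ into two parts according to the parity of $\lfloor v\rfloor$. We treat the part supported on the intervals $[2j,2j+1]$, $j\in\mathbb Z$, and call it $b$ again. The other part is handled by a shift.

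Let $\Pi_j$ be the orthogonal projection onto the span of $\{b(v):v\in U\cap[2j,2j+1]\}$. Define $\Pi(w)=\Pi_j$ on the *flat zone* $[2j-\frac14,2j+\frac54]$, and interpolate linearly across the gaps between zones. Each entry of $\Pi$ is 4-Lipschitz, and $\Pi(v)b(v)=b(v)$.

If $\Pi_j$ contributes to $\Pi(u)$, then all of $[2j,2j+1]$ is within distance 2 of $u$. Hence $\Pi(u)a(u)=0$, and

$$
t\,a(u)\cdot b(v)=\sum_{p,q=1}^{\rho}a_p(u)\big(\Pi_{pq}(v)-\Pi_{pq}(u)\big)\,t\,b_q(v).
$$

Separate the positive and negative parts $a_p^\pm$ of $a_p$. This gives $2\rho^2$ summands $\mu(u)(\varphi(v)-\varphi(u))\,y$, with

$$\mu=16a_p^\pm,\qquad \varphi=\pm\Pi_{pq}/4,\qquad y=t\,b_q(v)/4.$$

Here $\varphi$ is 1-Lipschitz and constant on flat zones. If $y\ne0$, then $v-y$, $v$ and $v+y$ lie in one flat zone.

Let $\psi$ be continuous, with slope 0 on the flat zones and slope 1 on the gaps. Choose functions with

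$$
f_1'=\psi+\varphi,\qquad f_2'=\psi,\qquad f_3(w)=\tfrac32w^2-f_1(w)-f_2(w).
$$

All three are convex, because $0\le f_1''\le2$ and $0\le f_2''\le1$ almost everywhere. Since $f_1$ and $f_2$ are affine on flat zones,

$$
D_{f_1}(v+y,u)+D_{f_2}(v-y,u)+D_{f_3}(v,u)=\tfrac32(u-v)^2+\big(\varphi(v)-\varphi(u)\big)y .
$$

Multiply by $\mu(u)$, and add over all summands and both parities. We obtain $12\rho^2$ planar terms whose sum is $tE(u,v)+\nu(u)(u-v)^2$, with $\nu(u)\le48\rho^2\|a(u)\|$. One more planar term supplies the remaining multiple of $(u-v)^2$. ∎

We now apply Lemma 2 at every scale of a dyadic partition.

**Proposition 1.** *Let $G$ be twice continuously differentiable with $0\le G''\le1$ on $U$. Let $0<\gamma\le1$, and let $L\ge1$ be an integer with $3|U|^24^{-L}\le\eta$. Then*

$$t\,D_G(u,v)+\gamma(u-v)^2+\eta$$

*is a sum of $O(\gamma^{-1/2}L^{3/2})$ planar terms, with $\omega=(v,t)\in U\times\{0,1\}$.*

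*Proof.* For $j=0,\dots,L$, partition $U$ into $2^j$ consecutively numbered cells of length $s_j=2^{-j}|U|$. For every $\xi\in U$,

$$
D_G(u,v)=D_G(u,\xi)+(\xi-u)\big(G'(v)-G'(\xi)\big)+D_G(\xi,v). \tag{4}
$$

Let $\xi_u$ and $\xi_v$ be the midpoints of the level-$j$ cells of $u$ and $v$. Define $S_j(u,v)=a_j(u)\cdot b_j(v)$, where

$$
a_j(u)=\big(D_G(u,\xi_u),\ s_j(\xi_u-u),\ s_j^2\big),\qquad
b_j(v)=\Big(1,\ \frac{G'(v)-G'(\xi_v)}{s_j},\ \frac{D_G(\xi_v,v)}{s_j^2}\Big).
$$

The entries of $a_j$ are at most $s_j^2$ in absolute value, and those of $b_j$ are at most 1. By (4), $S_j=D_G$ when $u$ and $v$ share a level-$j$ cell.

Fix an integer $M\ge2$. Let $\chi_{j,M}(u,v)$ be 1 if the level-$j$ cell numbers of $u$ and $v$ are congruent modulo $M$, and 0 otherwise. Put

$$
F_j=(\chi_{j,M}-\chi_{j+1,2M})S_j,\qquad E_j=\chi_{j+1,2M}S_j-\chi_{j+1,M}S_{j+1}.
$$

Level 0 has a single cell, so telescoping gives

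$$
D_G=\sum_{j=0}^{L-1}(F_j+E_j)+\chi_{L,M}S_L .
$$

*The terms $F_j$.* The difference $\chi_{j,M}-\chi_{j+1,2M}$ indicates that the cell numbers are congruent modulo $M$ and that $u$ and $v$ lie in opposite halves of their own cells. In that case all three products in $a_j(u)\cdot b_j(v)$ are nonnegative. Splitting by the residue and by the half containing $u$ writes $tF_j$ as $6M$ planar terms.

*The terms $E_j$.* If $u$ and $v$ share a level-$(j+1)$ cell, then $E_j=D_G-D_G=0$. If their level-$(j+1)$ cell numbers are incongruent modulo $M$, then $E_j=0$ as well. Hence $E_j$ vanishes for $|u-v|\le(M-1)s_j/2$.

Split $E_j$ into $M$ pieces, each supported on the pairs for which $u$ and $v$ lie in one residue class modulo $M$. A piece is an inner product $a(u)\cdot b(v)$ in $\mathbb R^9$. It uses three coordinates for each of the two residues modulo $2M$, and three for $S_{j+1}$. After scaling, $\|b\|\le1$, $\|a\|\le6s_j^2$, and $a(u)=0$ outside the class.

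Apply Lemma 2 to each piece. Each $u$ lies in only one class, so the multiples of $(u-v)^2$ do not accumulate over the pieces. For an absolute constant $C_0\ge1$, it follows that

$$tE_j+C_0\frac{(u-v)^2}{(M-1)^2}$$

is a sum of $O(M)$ planar terms.

*The last level.* Let $\mathbf 1_Q$ indicate a residue class $Q$ of level-$L$ cells. Then $t\chi_{L,M}S_L+3s_L^2$ is the sum of the $3M$ planar terms

$$\mathbf 1_Q(u)\big(s_L^2+a_{L,p}(u)\,t\,b_{L,p}(v)\mathbf 1_Q(v)\big),\qquad p=1,2,3.$$

Take $M=1+\lceil\sqrt{C_0L/\gamma}\,\rceil$. The total multiple of $(u-v)^2$ used is at most $\gamma$, and $3s_L^2\le\eta$. Two more planar terms supply the remainders. The total is $O(LM)$. ∎

**Theorem 1.** *Under Assumption 1, disjunction (1) has an $\varepsilon$-accurate separable formulation of size*

$$O\big(n\,k^{3/2}\sqrt\kappa\,\log^{3/2}(k\kappa/\varepsilon)\big).$$

*Proof.* Fix a coordinate and put $G_l(u)=H_l(u)-u^2/(2\kappa)$, so that $0\le G_l''\le1$. Then

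$$
D_{H_l}(u,v)+\varepsilon=\sum_{p=1}^k\Big(\mathbf 1_{l=p}\,D_{G_p}(u,v)+\frac{(u-v)^2}{2k\kappa}+\frac\varepsilon k\Big).
$$

Apply Proposition 1 to each summand with $L=O(\log(k\kappa/\varepsilon))$, and then apply Lemma 1. This gives a system in $(x_i,r_i,\lambda)$ for each coordinate $i$. Add $\sum_ir_i\le r$, $x\in\mathcal X$ and $\lambda\in\Delta$. The first condition of Definition 1 holds by Lemma 1.

For the second condition, note that $H_l'(2\kappa)\ge1$ and $H_l'(-2\kappa)\le-1$. So for $|x_i|\le1$, the concave function $u\mapsto ux_i-\sum_l\lambda_lH_l(u)$ attains its maximum over $\mathbb R$ in $U$. Summing the inequalities of Lemma 1 over $i$ gives $r\ge\Phi(x,\lambda)-\varepsilon n$. ∎

*Remark 1.* The nonlinear constraints can be taken to be epigraphs of convex piecewise quadratic functions, with $O(\kappa\sqrt{k/\varepsilon})$ relevant pieces. Size counts each function once, as it counts each original $h_{il}$ once. It does not measure the length of their descriptions.

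### 2.1 Limits of separable formulations

The construction relies on curvature common to all disjuncts. We now show that this reliance is necessary. Planar constraints have infinitely many parameters, so they cannot be counted directly. We first approximate them by polygons, using a relative version of the classical tangent approximation (cf. [13]).

**Lemma 3.** *Let $C$ be a convex polygon with $\varepsilon B\subseteq C\subseteq2dB$, where $d\ge1$, and let $0<\delta\le1$. There are $K=O(\delta^{-1/2}\log(d/\varepsilon))$ vectors $w_\nu$ of norm at most $1/\varepsilon$ with*

$$C\subseteq\{y:\ w_\nu\cdot y\le1\ \ \forall\nu\}\subseteq(1+\delta)C.$$

*Proof.* By homogeneity, it suffices to approximate the gauge of $C$ within a factor $1+\delta$ on each side of the square $[-1,1]^2$. On one side the gauge is a convex piecewise linear function $f$ on $[-1,1]$. It satisfies $a:=1/(2d)\le f\le2/\varepsilon$ and $|f'|\le1/\varepsilon$.

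Put $\theta=\sqrt\delta/2$. Cut at a minimizer of $f$. Then cut into intervals of length at most $\theta$, inside which $f$ and $|f'|+a$ each vary by a factor at most $1+\theta$. By monotonicity, $O(\theta^{-1}\log(d/\varepsilon))$ cuts suffice.

On a nondecreasing piece $[s,s']$, the right tangent at $s$ is at least $f(s)$. Its error is at most

$$
\theta(s'-s)\big(f'(s+)+a\big)\le\theta\big(f(s')-f(s)\big)+\theta^2a\le2\theta^2f(s)\le\delta f(s).
$$

Nonincreasing pieces are symmetric. Each tangent comes from an edge inequality $w\cdot y\le1$ of $C$, and $\varepsilon B\subseteq C$ gives $\|w\|\le1/\varepsilon$. ∎

The next theorem concerns two disjuncts, the first of which almost has a vertex. We allow $g_1$ to take the value $+\infty$, and we keep Definition 1 unchanged.

**Theorem 2.** *Let $k=2$, $0\le c\le1$ and $\varepsilon\le\varepsilon_0$. Let $g_1$ be closed and convex with finite conjugate. Suppose some $x^\circ\in\mathcal X$ satisfies*

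$$
g_1(x^\circ)=0,\qquad g_1^*(u)\le u\cdot x^\circ+cn\quad\forall u\in[0,1]^n. \tag{5}
$$

*Then there is a separable $g_2$, whose terms satisfy Assumption 1 with $\kappa=2$, such that every $\varepsilon$-accurate separable formulation has size*

$$
\Omega\left(\frac{\min\{n/\sqrt c,\ \sqrt n\,\varepsilon^{-1/4}\}}{\log^2(n/\varepsilon)}\right),
$$

*where $n/\sqrt0=\infty$. Every $\varepsilon$-accurate linear formulation has size $\Omega\big(\sqrt n\,\varepsilon^{-1/4}/\sqrt{\log(n/\varepsilon)}\big)$.*

*Proof. Step 1: a large family of instances.* Fix a twice continuously differentiable $\vartheta$, supported in $[0,1]$, with $|\vartheta''|\le\frac12$ and $\vartheta(\frac12)>0$. Let $q=\lfloor c_0\varepsilon^{-1/2}\rfloor$ and $s=1/(2q)$, for a small absolute constant $c_0$ chosen below. We take $\varepsilon_0$ so small that $q\ge4$. For $\zeta\in\{0,1\}^q$ put

$$
h_\zeta(x)=\tfrac34x^2+s^2\sum_{j=0}^{q-1}\zeta_j\,\vartheta(x/s-j).
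$$

Then $1\le h_\zeta''\le2$ and $h_\zeta(0)=h_\zeta'(0)=0$. Consequently $0\le h_\zeta'\le1$ on $[0,\frac12]$.

Greedily choose tuples $(\zeta^1,\dots,\zeta^n)$ that pairwise differ in at least $n/2$ positions. Each choice excludes at most $2^n2^{qn/2}$ tuples. We obtain a family $\mathcal G$ of at least $2^{nq/4}$ functions $g=\sum_ih_{\zeta^i}(x_i)$.

Let $T=(\frac s2\mathbb Z\cap[0,\frac12])^n$, and take distinct $g,\tilde g\in\mathcal G$. After exchanging them if necessary, $g$ has a bump absent from $\tilde g$ in at least $n/4$ coordinates. Choose the centers of these bumps, and zero in the other coordinates. This gives $x\in T$ with

$$
g(x)-\tilde g(x)\ge\frac{\vartheta(1/2)}{16c_0^2}\,\varepsilon n. \tag{6}
$$

*Step 2: a normal form.* Take an $\varepsilon$-accurate formulation for $g_2=g\in\mathcal G$. Add the constraint $r\le n$, and suppose the resulting size is at most $m$. By (2) with $u=0$, the relaxation has $r\ge-2n$, so it is bounded.

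Choose feasible lifts of $(x^\circ,0,e_1)$ and of the points $(x,g(x),e_2)$, $x\in T$. Call the first lift $z^\circ$. Restrict to the affine hull of the lifts, and shrink each planar set $C_j$ to the convex hull of their images. The relaxation can only shrink.

A direction along which every $A_j$ is constant does not change $(x,r,\lambda)$, by boundedness. Factor out these directions. What remains is a full-dimensional polytope $F\subset\mathbb R^d$, with $n+1\le d\le2m$, and an affine map $\pi$ from $F$ into $R$.

By John's theorem we may assume $z^c+B\subseteq F\subseteq z^c+dB$. Move the origin to $(1-\varepsilon)z^\circ+\varepsilon z^c$. Then $\varepsilon B\subseteq F\subseteq2dB$, and the coefficients of $\pi$ are $O(n/\varepsilon)$. For $u\in[0,1]^n$ we have $\ell_u=O(1)$ on $\pi(F)$, so (5) gives

$$
\ell_u(\pi(0))\le c+O(\varepsilon). \tag{7}
$$

Each $A_j$ factors through a $2\times d$ matrix $Q_j$ with orthonormal rows, and $F=\{z:Q_jz\in Q_jF\ \ \forall j\}$. Apply Lemma 3 to each polygon $Q_jF$ with $\delta=\varepsilon/(c+\varepsilon)$. This gives vectors $w_{j\nu}$ with

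$$
F\subseteq\{z:\ w_{j\nu}\cdot Q_jz\le1\ \ \forall j,\nu\}\subseteq(1+\delta)F. \tag{8}
$$

*Step 3: counting.* Repeat constraints and vectors so that there are exactly $m$ and $K=O(\delta^{-1/2}\log(m/\varepsilon))$ of them. The *signature* of the formulation consists of $d$ and the entries of all $Q_j$, $w_{j\nu}$ and $\pi$, rounded to multiples of $c_1\varepsilon^2/m^2$. Here $c_1$ is a small absolute constant. The number of signatures is at most

$$
\exp\big(O\big((m^2+mK)\log(m/\varepsilon)\big)\big). \tag{9}
$$

Suppose distinct $g,\tilde g\in\mathcal G$ have formulations with the same signature. Take $x$ as in (6), put $u=\nabla g(x)\in[0,1]^n$, and let $\ell_u$ be the function (2) for $g$. Choose $z\in\tilde F$ with $\tilde\pi(z)=(x,\tilde g(x),e_2)$.

We have $\|z\|\le2d$, and the coefficients of $\ell_u$ have absolute sum $O(1)$. For small $c_1$, equality of the signatures therefore gives

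$$
w_{j\nu}\cdot Q_jz\le1+\varepsilon\quad\forall j,\nu,\qquad |\ell_u(\pi(z))-\ell_u(\tilde\pi(z))|\le\varepsilon .
$$

By (8), $z\in(1+\delta+2\varepsilon)F$. Since $\ell_u\circ\pi$ is affine and nonnegative on $F$, (7) yields

$$
\ell_u(\pi(z))\ge-(\delta+2\varepsilon)\,\ell_u(\pi(0))\ge-O(\varepsilon).
$$

But $\ell_u(\tilde\pi(z))=(\tilde g(x)-g(x))/n+\varepsilon$. Hence $g(x)-\tilde g(x)\le O(\varepsilon n)$, with a constant independent of $c_0$. This contradicts (6) when $c_0$ is small.

So (9) bounds the number of members of $\mathcal G$ that have such a formulation. Put $\Lambda=\log(n/\varepsilon)$. We may assume $m\le n/\varepsilon$. If at least half of $\mathcal G$ has such a formulation, then

$$
n\varepsilon^{-1/2}=O\Big(m^2\Lambda+m\Lambda^2\sqrt{(c+\varepsilon)/\varepsilon}\Big),
$$

which forces the first bound.

For a linear formulation, $F$ is an intersection of $m$ slabs. Then (8) holds with $K=2$, and the same count gives $n\varepsilon^{-1/2}=O(m^2\Lambda)$. Each bound thus fails for fewer than half of the members of $\mathcal G$, so some member satisfies both. ∎

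The first consequence is that Theorem 1 has the right dependence on $n$ and $\kappa$, up to logarithms.

**Corollary 1.** *Let $\kappa\ge2$. Some two-term disjunction satisfying Assumption 1 requires separable size $\Omega(n\sqrt\kappa/\log^2(n\kappa))$ for every $\varepsilon\le\varepsilon_0(n\kappa)^{-2}$.*

*Proof.* The function $g_1=\frac\kappa2\|x\|^2$ satisfies (5) with $x^\circ=0$ and $c=1/\kappa$. Apply Theorem 2 at $\varepsilon=\varepsilon_0(n\kappa)^{-2}$. A formulation that is accurate for a smaller $\varepsilon$ is also accurate for this one. ∎

The second is that the polylogarithmic size does not extend to two common variants of (1).

**Corollary 2.** *Let $\varepsilon\le\varepsilon_0$. In each case below, there is a $g_2$ satisfying Assumption 1 with $\kappa=2$ for which $\varepsilon$-accurate separable formulations need size $\Omega(\sqrt n\,\varepsilon^{-1/4}/\log^2(n/\varepsilon))$.*

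1. *The on/off disjunction $[x=0,\ r\ge0]\vee[g_2(x)\le r]$.*
2. *Disjunction (1) with $g_1=\frac12\|x-\mathbf 1\|^2$, when the hull is formed with $x\in\mathcal X$ inside both disjuncts.*

*Proof.* In the first case, let $g_1$ be 0 at the origin and $+\infty$ elsewhere. Then (5) holds with $x^\circ=0$ and $c=0$.

In the second case, set $g_1=+\infty$ outside $\mathcal X$. Then (5) holds with $x^\circ=\mathbf 1$ and $c=0$. Restricting $g_2$ to $\mathcal X$ as well only increases $\Phi$, so the bound of Theorem 2 still applies. ∎

### 2.2 Illustrative example

Consider the instance

$$
\big[\|x\|^2\le r\big]\vee\big[\tfrac12\|x\|^2\le r\big],\qquad \Phi(x,\lambda)=\frac{\|x\|^2}{\lambda_1+2\lambda_2}. \tag{ex}
$$

Its hull is a piece of a rotated second-order cone, so [3] gives an $\varepsilon$-accurate linear formulation of size $O(n\log(1/\varepsilon))$. We show that arbitrary planar constraints save at most a doubly logarithmic factor.

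The lower bound in [3] counts faces, and a single planar constraint can have arbitrarily many. The following coloring replaces that count. For a segment $J$, let $m_J$ be its midpoint, and put $\operatorname{var}_J\sigma=\max_J\sigma-\min_J\sigma$.

**Lemma 4.** *Let $\eta>0$ be below a small absolute constant. Any finite family of segments in the plane, with convex hull $C$, can be colored with $O(\log^2(1/\eta))$ colors so that*

$$
\operatorname{var}_J\sigma\le\tfrac12\sigma(m_J)+O(\eta)\,W+\eta^{-4}\sigma(m_I)
$$

*for all $I,J$ of the same color and all affine $\sigma:C\to[0,W]$.*

*Proof.* Scale so that $W=1$. The claim is trivial if $C$ is a point. If $C$ is a segment, thicken it to a rectangle and extend $\sigma$ constantly in the new direction. By John's theorem we may then assume $B\subseteq C\subseteq2B$, so that $\|\nabla\sigma\|\le1$.

The inequality is immediate unless $\sigma(m_I)\le\eta^4$ and $\|\nabla\sigma\|\ge\eta$. Call such a $\sigma$ a *witness* for $I$. Use one color for the segments of length at most $\eta$, and another for the remaining segments that have no witness. Both classes satisfy the claim.

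Group the other segments by length into $O(\log(1/\eta))$ ranges $(\ell,2\ell]$ with $\eta\le\ell\le4$, and fix one group. Let $d_E$ denote signed distance from the line through a segment $E$. Splitting a gradient into its normal and tangential parts gives the following fact.

$(*)$ If $\tau$ is affine, $\|\nabla\tau\|\le1$, and $|\tau|=O(\eta^3)$ on a segment $E\subseteq C$ of length $\Omega(\eta)$, then $\tau=a\,d_E+O(\eta^2)$ on $C$ for some $|a|\le1$.

*Reduction to a polygon.* Draw equally spaced rays from the origin, with angular spacing in $[\ell/32,\ell/16]$. Their intersections with $\partial C$, joined in order, form a convex polygon $Z$ that contains the origin.

Let $\sigma$ be a witness for a segment $I$ of the group, and put $\tau=\sigma/\|\nabla\sigma\|$. Then $\tau\ge0$ on $C$, $\tau(0)\ge1$, and $\tau\le2\eta^3$ on $I$. By $(*)$, the line of $I$ has distance at least $\frac12$ from the origin. The triangle spanned by $I$ and the origin thus has area at least $\ell/4$. It lies in $2B$, so $I$ subtends an angle of at least $\ell/8$ and meets two consecutive rays.

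Write a crossing point as $(1-\theta)y$ with $y\in\partial C$. Evaluating $\tau$ gives $\theta\le2\eta^3$. So the two crossing points are within $4\eta^3$ of the endpoints of an edge $E(I)$ of $Z$. That edge has length at least $\ell/64$, and the crossing points are at least $\ell/100$ apart. Hence, for every $J$ in the group and every affine $\sigma:C\to[0,1]$,

$$
\operatorname{var}_J\sigma\le200\operatorname{var}_{E(J)}\sigma+O(\eta^3),\qquad
\max_{E(J)}\sigma\le2\sigma(m_J)+O(\eta^3). \tag{10}
$$

*Coloring the polygon.* For each edge $E$ of $Z$, orient $d_E$ so that $0\le d_E\le4$ on $Z$. Draw an arc $E\to E'$ if

$$\operatorname{var}_{E'}d_E>\tfrac1{800}\max_{E'}d_E+\eta.$$

The boundary of $Z$ splits into two chains on which $d_E$ is monotone. Along each such $E'$, the function $d_E$ falls by a fixed factor from a value above $\eta$. All out-degrees are therefore $O(\log(1/\eta))$, and there are no loops.

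A loopless digraph with out-degrees at most $p$ has a proper coloring with $2p+1$ colors, since every subgraph has a vertex of degree at most $2p$. Take such a coloring, and give each segment $I$ the color of $E(I)$. Use separate colors for different groups.

Now let $I,J$ have the same color, and let $\sigma$ be a witness for $I$. By $(*)$, $\sigma=a\,d_{E(I)}+O(\eta^2)$ on $C$. Here $a>0$, because $\sigma(0)\ge\eta$. There is no arc $E(I)\to E(J)$, so

$$\operatorname{var}_{E(J)}\sigma\le\tfrac1{800}\max_{E(J)}\sigma+O(\eta).$$

Together with (10), this proves the claim. ∎

**Theorem 3.** *For $\varepsilon\le\varepsilon_0$, every $\varepsilon$-accurate separable formulation of (ex) has size $\Omega\big(n\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)$.*

*Proof.* Put $\theta(u,v)=\|u-v\|^2/(4n)$ and $\eta=\varepsilon^{1/5}$. Let $V\subset[0,1]^n$ be a maximal set with $\theta(u,v)\ge C_1\eta$ for all distinct $u,v\in V$, where $C_1$ is a large absolute constant. A ball of radius $\sqrt{an}$ has volume at most $(2\pi ea)^{n/2}$. Hence

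$$|V|\ge(8\pi eC_1\eta)^{-n/2}.$$

For $v\in V$, the points $p_v=(v/2,\|v\|^2/4,e_1)$ and $q_v=(v,\|v\|^2/2,e_2)$ lie in $R$, and

$$
\ell_u(p_v)=\theta(u,v)+\varepsilon,\qquad \ell_u(q_v)=2\theta(u,v)+\varepsilon. \tag{11}
$$

Let the formulation have size $m$. Choose feasible lifts of $p_v$ and $q_v$, and let $I_{vj}$ be the image under $A_j$ of the segment joining them. Shrink $C_j$ to the convex hull of the $I_{vj}$. The system is now polyhedral. By Farkas' lemma there are affine functions $\sigma_{uj}$, nonnegative on $C_j$, with $\ell_u=\sum_j\sigma_{uj}\circ A_j$ on the feasible set.

We next bound the ranges of the $\sigma_{uj}$ simultaneously. Let $Y\subset\mathbb R^{2m}$ be the convex hull of the images of all lifts under $(A_1,\dots,A_m)$. Let $y_v\in Y$ be the image of the midpoint of the $v$-th lifted segment. Each set $(y_v+Y)/2$ occupies at least a $4^{-m}$ fraction of the relative volume of $Y$. So some $y^*\in Y$ lies in this set for all $v$ in a subset $V'$ with $|V'|\ge4^{-m}|V|$. For $v\in V'$,

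$$
\max_{I_{vj}}\sigma_{uj}\le2\sigma_{uj}(m_{I_{vj}})\le4\sigma_{uj}(y_j^*)=:W_{uj}.
$$

Since $y^*\in Y$, (11) gives $\sum_jW_{uj}\le4$.

For each $j$, color the segments $I_{vj}$, $v\in V'$, by Lemma 4. Suppose $u,v\in V'$ receive the same color for every $j$. Apply the lemma to $\sigma_{uj}$ with $I=I_{uj}$ and $J=I_{vj}$, and sum over $j$. By (11),

$$
\theta(u,v)\le\sum_j\operatorname{var}_{I_{vj}}\sigma_{uj}\le\tfrac12\big(\tfrac32\theta(u,v)+\varepsilon\big)+O(\eta)+\eta^{-4}\varepsilon .
$$

Thus $\theta(u,v)=O(\eta)$, which forces $u=v$ when $C_1$ is large. Therefore $|V|\le\big(O(\log^2(1/\varepsilon))\big)^m$. Taking logarithms proves the theorem. ∎

In particular, every $P$-split formulation of (ex) leaves an error per variable that is bounded below independently of $n$. This remains true after any linear change of variables and after adding any $O(n)$ valid planar constraints.

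## 3 Size comparison

Table 1 collects the bounds for two disjuncts. Its first row shows an exponential gap in $\log(1/\varepsilon)$ between linear and separable formulations. The linear bounds in the first two rows follow from Theorem 2 with $g_1=\|x\|^2$.

**Table 1.** Worst-case size of $\varepsilon$-accurate formulations, for $\varepsilon\le\varepsilon_0$ and $\Lambda=\log(n/\varepsilon)$.

| Disjunction | Linear, lower bound | Separable, lower bound | Separable, upper bound |
|---|---|---|---|
| Assumption 1, $\kappa=2$ | $\sqrt n\,\varepsilon^{-1/4}/\sqrt\Lambda$ | $n\log\frac1\varepsilon/\log\log\frac1\varepsilon$ | $n\log^{3/2}\frac1\varepsilon$ |
| Assumption 1, $\kappa\ge2$, $\varepsilon\le\varepsilon_0(n\kappa)^{-2}$ | $\sqrt n\,\varepsilon^{-1/4}/\sqrt\Lambda$ | $n\sqrt\kappa/\log^2(n\kappa)$ | $n\sqrt\kappa\log^{3/2}\frac\kappa\varepsilon$ |
| On/off, or bounds inside the disjuncts | $\sqrt n\,\varepsilon^{-1/4}/\sqrt\Lambda$ | $\sqrt n\,\varepsilon^{-1/4}/\Lambda^2$ | not addressed |

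## 4 Conclusions

For disjunctions of the form (1) with comparable curvatures, the constraint types used by $P$-split formulations suffice to approach the convex hull at polylogarithmic size. For two disjuncts at high accuracy, the worst-case size is $n\sqrt\kappa$ up to logarithmic factors. For on/off disjunctions, no choice of univariate functions avoids a power of $1/\varepsilon$ in the worst case.

For $\kappa=2$, the optimal exponent of $\log(1/\varepsilon)$ lies between $1$ and $3/2$ and remains undetermined. Theorem 1 does not cover hulls of disjuncts with constant right-hand sides or with several constraints. The results concern formulation size, and we make no claim about solver performance.

## References

1. Averkov, G., Kaibel, V., Weltge, S.: Maximum semidefinite and linear extension complexity of families of polytopes. Math. Program. 167 (2018)
2. Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math. 89 (1998)
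3. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. 26 (2001)
4. Ceria, S., Soares, J.: Convex programming for disjunctive convex optimization. Math. Program. 86 (1999)
5. Fiorini, S., Rothvoß, T., Tiwary, H.R.: Extended formulations for polygons. Discrete Comput. Geom. 48 (2012)
6. Frangioni, A., Gentile, C.: Perspective cuts for a class of convex 0–1 mixed integer programs. Math. Program. 106 (2006)
7. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. 38 (2013)
8. Hackbusch, W.: A sparse matrix arithmetic based on H-matrices. Part I. Computing 62 (1999)
9. Kronqvist, J., Misener, R., Tsay, C.: Between steps: intermediate relaxations between big-M and convex hull formulations. CPAIOR (2021). arXiv:2101.12708
10. Kronqvist, J., Misener, R., Tsay, C.: P-split formulations: a class of intermediate formulations between big-M and convex hull for disjunctive constraints. arXiv:2202.05198
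11. Kwan, M., Sauermann, L., Zhao, Y.: Extension complexity of low-dimensional polytopes. arXiv:2006.08836
12. Lee, J., Skipper, D., Speakman, E.: Gaining or losing perspective. arXiv:2001.01435
13. Rote, G.: The convergence rate of the sandwich algorithm for approximating convex functions. Computing 48 (1992)
14. Rothvoß, T.: Some 0/1 polytopes need exponential size extended formulations. Math. Program. 142 (2013)
15. Shitov, Y.: Sublinear extensions of polygons. arXiv:1412.0728
16. Vielma, J.P.: Small and strong formulations for unions of convex sets from the Cayley embedding. arXiv:1704.03954
17. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. 43 (1991)
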